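# How Much Must Sliding-Seeking Control Chatter? An Exact Inverse-Square Law for the Number of Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding-seeking control tracks the minimizer of a time-varying cost, under one fixed convex constraint, by alternating between descent on the cost and descent on the constraint. We determine how far hysteresis, clocks, or any other switching law can reduce the resulting chattering. Consider a strictly feasible problem with $C^2$ data and a strictly convex cost, whose minimizer moves while its multiplier is positive. If the gradient errors are $O(\nu)$, keeping the tracking error below $\nu$ takes $\Omega(\nu^{-2})$ switches, even with unbounded gain and knowledge of the future. If the gradients are exact and the Hessian of the cost is positive definite at the minimizer, the least number of switches is $(\Lambda+o(1))\nu^{-2}$, where $\Lambda$ is an explicit Finsler length of the optimal trajectory. We also find the exact constant for trajectories that never violate the constraint. The results extend to any finite set of blends of the two gradients, and the lower bounds apply to the zeroth-order algorithm under explicit conditions on its tuning.

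**Keywords:** Constrained Optimization, Chattering, Switched Systems, Lower Bounds

## 1. Introduction

This paper studies the number of switches needed to track the solution of a time-varying constrained optimization problem. Galarza-Jimenez et al. (2022) proposed a model-free algorithm that descends an estimated gradient of the cost at feasible points, and of the constraint elsewhere. Their Theorem 3 reaches any tracking accuracy $\nu$ when the cost varies slowly enough. The algorithm chatters along the boundary of the feasible set. Their Remark 6 suggests hysteresis and clocks as remedies, but does not analyze them.

The switching rule goes back to Polyak (1967), and sliding modes were used for optimization by Korovin and Utkin (1974) and Gerard et al. (2009). For static problems, Upadhyay et al. (2025) give worst-case iteration bounds for hard and soft switching, and Hoteit et al. (2026) reduce chattering with a boundary layer. Levant (1993) relates the switching interval to the accuracy of the sliding variable, which here is the constraint value. Caponigro et al. (2018) give upper bounds on the loss caused by limiting switches in optimal control. Cha et al. (2023) prove lower bounds for methods that alternate among gradients, using constant step sizes and specially constructed static instances. To our knowledge, no earlier result gives the number of switches needed to track a constrained minimizer.

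The closest results in form come from nonholonomic motion planning, and we take our formulation from there. Following a curve within distance $\nu$ by means of first-order Lie brackets has complexity of order $\nu^{-2}$ (Jean, 2001), with exact constants in corank one (Romero-Meléndez et al., 2004; Gauthier and Zakalyukin, 2005). That theory uses vector fields that can be followed in both directions. It does not cover our setting, where the fields are collinear along the curve and can only be followed forward.

We prove an inverse-square lower bound for every individual problem whose minimizer moves with a positive multiplier. Under a Hessian condition we compute the exact constant, with and without a hard safety requirement, and attain it with a model-based hysteresis law. For comparison, projected gradient steps track smooth, strongly convex problems with $O(1/\nu)$ updates (Simonetto et al., 2020). Replacing the projection by switching therefore squares the count.

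Section 2 gives a geometric lemma, and Section 3 formulates the problem. The results are stated in Section 4 and proved in Section 5. Section 6 evaluates them on examples, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $n\ge2$, and $|z|_{\mathcal A}$ for the distance from $z$ to a set $\mathcal A$. Asymptotic notation refers to $\nu\to0^+$ unless stated otherwise. The letter $C$ denotes positive constants that do not depend on $\nu$ or on the trajectory.

Fix a unit vector $\mathbf n$, let $P:=I-\mathbf n\mathbf n^\top$, and write vectors as $Y+S\mathbf n$ with $Y\perp\mathbf n$. A *normal segment* is a set $y+[s_1,s_2]\mathbf n$ with $y\perp\mathbf n$. Its *moment* is $\int_{s_1}^{s_2}(y+s\mathbf n)\,ds$. Define a lens and an ellipsoid inside it:

$$W:=\{|Y|^2+2|S|\le1\},\qquad W^{\rm s}:=\{4|Y|^2+(4S+1)^2\le1\}.$$

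The superscript stands for "safe". The ellipsoid has support function

$$\max_{m\in W^{\rm s}}u^\top m=\tfrac14\Big(\sqrt{4|Pu|^2+(\mathbf n^\top u)^2}-\mathbf n^\top u\Big).\tag{1}$$

**Lemma 1** *(a) Every normal segment in $\mathbb B$ has its moment in $W$. Every boundary point of $W$ is the moment of such a segment with $s_1\le0\le s_2$.*

*(b) Every normal segment in $\mathbb B$ with $s_2\le0$ has its moment in $W^{\rm s}$. Every nonzero boundary point of $W^{\rm s}$ is the moment of such a segment with $s_2=0$.* □

**Proof** Let $\ell:=s_2-s_1$. The moment has $Y=\ell y$ and $2S=s_2^2-s_1^2$.

(a) By symmetry, assume $|s_1|\le s_2$. Then $|y|^2\le1-s_2^2$ and $2S=2\ell s_2-\ell^2\ge0$, so $|Y|^2+2S\le1-(1-\ell s_2)^2$. Conversely, for a boundary point with $S\ge0$, take $\ell=\sqrt{1+|Y|^2}$, $y=Y/\ell$, $s_2=1/\ell$ and $s_1=-|Y|^2/\ell$.

(b) Here $j:=-2S$ satisfies $\ell^2\le j\le s_1^2$. Hence $|Y|^2\le\ell^2(1-s_1^2)\le j(1-j)$, which is the inequality defining $W^{\rm s}$. Conversely, take $\ell=\sqrt{-2S}$, $y=Y/\ell$ and $[s_1,s_2]=[-\ell,0]$. ■

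## 3. Problem Formulation

Consider the problem

$$z^*(t):=\arg\min_z\ \phi(z,\theta(t))\quad\text{s.t.}\quad z\in\mathcal A:=\{z:c(z)\le0\},\qquad t\in[0,T].\tag{2}$$

In physical time $\tau$, the parameter follows an exosystem $d\theta/d\tau=\rho\Psi(\theta)$. We use the slow time $t=\rho\tau$, so that $\theta(t)$ is a fixed $C^1$ curve that does not depend on $\rho$. Gradients and Hessians are taken with respect to $z$.

**Assumption 1** *The functions $\phi$ and $c$ are $C^2$, $c$ is convex and negative somewhere, and $\phi(\cdot,\theta)$ is strictly convex. The minimum in (2) is attained for every $t$.* □

This is the setting of Galarza-Jimenez et al. (2022), with Slater's condition and attainment made explicit. The exact constants need one more assumption.

**Assumption 2** *The matrix $\nabla^2\phi(z^*(t),\theta(t))$ is positive definite for every $t$.* □

Let $\lambda(t)\ge0$ be the multiplier, so that $\nabla\phi+\lambda\nabla c=0$ and $\lambda c=0$ at $z^*(t)$. Evaluating at $(z^*(t),\theta(t))$, define

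$$g:=|\nabla c|,\qquad H:=\nabla^2\phi+\lambda\nabla^2c.$$

When the constraint is active, set $\mathbf n:=\nabla c/g$. This determines $P$, $W$ and $W^{\rm s}$ at time $t$.

**Lemma 2** *Under Assumption 1, $z^*$ and $\lambda$ are continuous. If Assumption 2 also holds, then $z^*$ is Lipschitz, and it is $C^1$ with $\dot z^*\perp\mathbf n$ wherever $\lambda>0$.* □

**Proof** On the compact set $\mathcal A\cap\{|z-z^*(t)|=r\}$, the cost exceeds its value at $z^*(t)$. This persists at nearby times $t'$, so convexity gives $|z^*(t')-z^*(t)|<r$. Slater's condition gives $\nabla c\ne0$ on $\operatorname{bd}\mathcal A$. Thus $\lambda=|\nabla\phi|/g$ near active times, and $\lambda=0$ near the others.

Under Assumption 2, adding the variational inequalities at two close times gives $|z^*(t)-z^*(t')|^2\le C|t-t'|\,|z^*(t)-z^*(t')|$. Where $\lambda>0$, the implicit function theorem applies to $\nabla\phi+\lambda\nabla c=0$, $c=0$, because $H\succ0$ and $\nabla c\neq0$. ■

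## 4. Switching Laws and Main Results

Let $\mathcal Q\subset[0,\infty]$ be a finite set of *modes* containing $0$ and $\infty$. Put $f_q:=\phi+qc$ for finite $q$, and $f_\infty:=c$. Sliding-seeking control has $\mathcal Q=\{0,\infty\}$. Additional modes represent exact penalties or a multilevel relay.

A *switched trajectory* is an absolutely continuous solution on $[0,T]$ of

$$\dot z=-k(t)\big(\nabla f_{q(t)}(z,\theta(t))+e(t)\big),\qquad |e(t)|\le b.\tag{3}$$

Here $k\ge0$ is any integrable gain, $e$ is a measurable error, and $q:[0,T]\to\mathcal Q$ is piecewise constant. The jumps of $q$ are the *switches*. We do not require causality, so (3) includes every hysteresis rule, clock and gain schedule.

A trajectory is *$\nu$-tracking* if $|z(t)-z^*(t)|\le\nu$ on $[0,T]$. It is *safe* if $c(z(t))\le0$ on $[0,T]$. Let

$$U:=\{t\in[0,T]:\lambda(t)\notin\mathcal Q\}.$$

For sliding-seeking control, $U$ is the set of times at which the multiplier is positive.

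**Theorem 3** *Suppose Assumption 1 holds and $z^*$ is nonconstant on some interval contained in $U$. There are $\gamma,\nu_0>0$ such that, for $0<\nu\le\nu_0$ and $b\le\nu_0$, every $\nu$-tracking trajectory has at least $\gamma/(\nu(\nu+b))$ switches.* □

We now define the exact constant. For $\lambda\notin\mathcal Q$, let $q_-<\lambda<q_+$ be the adjacent modes, and set

$$\omega(\lambda):=\Big(\frac1{\lambda-q_-}+\frac1{q_+-\lambda}\Big)^{-1},$$

with $1/\infty=0$. Set $\omega=0$ at the finite modes. Then $\omega$ is continuous, and $\omega(\lambda)=\lambda$ when $\mathcal Q=\{0,\infty\}$. For $t\in U$ and $v\perp\mathbf n$, let

$$\|v\|_t:=\min\{r\ge0: v\in-rPHW\},\qquad \Gamma(t):=2g\,\omega(\lambda)\,\|\dot z^*\|_t.\tag{4}$$

Put $\Gamma=0$ outside $U$, and define $\Lambda:=\int_0^T\Gamma\,dt$. Define $\|\cdot\|^{\rm s}_t$, $\Gamma^{\rm s}$ and $\Lambda^{\rm s}$ in the same way from $W^{\rm s}$.

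**Theorem 4** *Suppose Assumptions 1 and 2 hold. Let $N(\nu)$ be the least number of switches of a $\nu$-tracking trajectory with $e=0$, and let $N^{\rm s}(\nu)$ be the least number for a safe one. Then*

$$\lim_{\nu\to0^+}\nu^2N(\nu)=\Lambda,\qquad \lim_{\nu\to0^+}\nu^2N^{\rm s}(\nu)=\Lambda^{\rm s}.$$

*Both lower bounds remain valid for errors of size $b=o(\nu)$.* □

Theorem 4 does not require strict complementarity, and the minimizer may enter and leave the boundary any number of times. The unit ball of $\|\cdot\|_t^{\rm s}$ is an ellipsoid that need not be centered at the origin. Thus $\Lambda^{\rm s}$ is a length in a Randers metric, the geometry of navigation in a wind (Bao et al., 2004).

The first corollary gives the limit of regularization by clocks.

**Corollary 5** *Suppose Assumptions 1 and 2 hold, $e=0$, and switches are at least $\tau_d$ apart in physical time. Whatever the gain, $\nu$-tracking requires*

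$$\nu^2\ge\big(\max_t\Gamma(t)-o(1)\big)\rho\tau_d\qquad\text{as }\rho\tau_d\to0.$$

*For safe trajectories, $\Gamma$ can be replaced by $\Gamma^{\rm s}$.* □

The second concerns the zeroth-order algorithm of Galarza-Jimenez et al. (2022), with its switching rule replaced by an arbitrary piecewise constant signal:

$$\frac{d\hat z}{d\tau}=-\xi_{q(\tau)},\qquad \varepsilon_1\frac{d\xi_q}{d\tau}=-\xi_q+\frac2a\,\mu\, f_q(\hat z+a\mu,\theta),\qquad |\xi_q|\le M,\quad q\in\{0,\infty\}.\tag{5}$$

The entries of $\mu(\tau)$ are unit sinusoids with distinct positive frequencies $\kappa_i/\varepsilon_2$. The constants $M$ and $\kappa_i$ are fixed.

**Corollary 6** *Let $\mathcal Q=\{0,\infty\}$, and let $\rho,a,\varepsilon_1,\varepsilon_2\in(0,1]$ depend on $\nu$. Suppose a solution of (5) satisfies $|\hat z-z^*|\le\nu$ for $t\in[0,T]$. Put*

$$b_0:=\min\{\varepsilon_1,\nu+\rho\varepsilon_1\}+a+\frac{\varepsilon_2}{a\varepsilon_1}.$$

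*(a) Under the hypotheses of Theorem 3, if $b_0=O(\nu)$, there are $\Omega(\nu^{-2})$ switches.*

*(b) Under those of Theorem 4, if $b_0=o(\nu)$, there are at least $(\Lambda-o(1))\nu^{-2}$ switches. If also $c(\hat z)\le0$ throughout, $\Lambda$ can be replaced by $\Lambda^{\rm s}$.* □

Part (a) allows a fixed filter constant $\varepsilon_1$ when $\rho=O(\nu)$.

**Remark 7** *The law that attains the constants in Theorem 4 uses the model and a large gain. Its role is to show that the lower bounds are exact. Continuous blending of the gradients lies outside (3). Consistently with this, $\Lambda\to0$ as the modes become dense in the range of $\lambda$.* □

## 5. Analysis

We first choose coordinates that separate motion across the boundary from motion along it. A crossing has length $O(\nu)$ and advances only $O(\nu^2)$ along the boundary. Lemma 1 identifies the best possible advance, which gives the lower bounds. We then build a law that achieves this advance in almost every cycle.

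### 5.1. A Normal Form Near the Boundary

For $z$ near $\operatorname{bd}\mathcal A$, let $\pi(z)$ be the point reached by following the $C^1$ field $-\nabla c/|\nabla c|^2$ for the signed time $c(z)$. Then $\pi$ is a $C^1$ retraction onto $\operatorname{bd}\mathcal A$. It satisfies $D\pi(z)\nabla c(z)=0$, and $D\pi=P$ on the boundary.

**Lemma 8** *Suppose Assumption 1 holds, and let $w:=(z-z^*)/\nu$. For small $\nu$ and $b$, the following hold uniformly for $|w|\le2$ and $t$ in a compact subset of $U$. First,*

$$\frac{\pi(z)-z^*}{\nu}=Pw+o(1),\qquad \frac{c(z)}{\nu g}=\mathbf n^\top w+o(1).\tag{6}$$

*Second, along (3), $c(z)$ is nondecreasing when $q<\lambda$ and nonincreasing when $q>\lambda$, with $|\frac{d}{dt}c(z)|\ge k/C$. Third,*

$$\frac{d}{dt}\pi(z)=-\Big(\frac{\nu PHw}{g^2|\lambda-q|}+o(\nu)+O(b)\Big)\Big|\frac{d}{dt}c(z)\Big|.\tag{7}$$

□

**Proof** Since $z^*\in\operatorname{bd}\mathcal A$ on $U$, (6) is a first-order expansion. For finite $q$, stationarity of $z^*$ gives

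$$\nabla f_q(z,\theta)=(q-\lambda)\nabla c(z)+\nu Hw+o(\nu).$$

Multiply (3) by $\nabla c(z)^\top$ and by $D\pi(z)$ to obtain

$$\tfrac{d}{dt}c=k\big((\lambda-q)g^2+O(\nu+b)\big),\qquad \tfrac{d}{dt}\pi=-k\big(\nu PHw+o(\nu)+O(b)\big).$$

Both $g$ and $|\lambda-q|$ are bounded away from zero, so we can eliminate $k$. For $q=\infty$, the two derivatives are $-k(g^2+O(\nu+b))$ and $kO(b)$, which again gives (7). ■

### 5.2. Lower Bounds

Fix an interval $J=[t_1,t_2]\subset U$, and let $N_J$ count the switches in its interior. The modes $q_\pm$ are constant on $J$. A *stroke* is a maximal subinterval on which $q<\lambda$ (outward) or $q>\lambda$ (inward). The two kinds alternate, so there are at most $N_J/2+1$ of each.

**Proof of Theorem 3** On a stroke, $c(z)$ is monotone and $O(\nu)$, so its total variation is $O(\nu)$. By (7), the total variation of $\pi(z)$ on the stroke is at most $C\nu(\nu+b)$. Since $|\pi(z)-z^*|\le C\nu$,

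$$|z^*(t_2)-z^*(t_1)|\le C\nu+C\nu(\nu+b)(N_J+2).$$

Choose $J$ so that the left side is positive. ■

**Proof of the lower bounds in Theorem 4** We give the argument for $W$. For safe trajectories, replace $W$ by $W^{\rm s}$ throughout.

Let $\sigma_t(p):=\max_{m\in W}(-p^\top PHm)$, which is continuous in $(t,p)$. For unit $p\perp\mathbf n$, we have $|PHp|\ge p^\top Hp\ge1/C$. By (1) and $W^{\rm s}\subset W$, it follows that $1/C\le\sigma_t(p)\le C$ for either body. Therefore

$$\|v\|_t=\max\{p^\top v:\ p\perp\mathbf n,\ \sigma_t(p)=1\}$$

is jointly continuous and comparable to $|v|$, uniformly on $U$. Since $\dot z^*$ is bounded and $\omega(\lambda)$ is continuous and vanishes outside $U$, the function $\Gamma$ is continuous on $[0,T]$.

Fix $p$, and let $b=o(\nu)$. At most $T\nu^{-3/2}$ strokes last longer than $\nu^{3/2}$. Together they move $\pi(z)$ by $O(\nu^{1/2})$.

Consider any other stroke, and freeze $P,H,g,\lambda,\mathbf n$ at its initial time $t$. They vary by $o(1)$ during the stroke, while $z^*$ and $\pi(z)$ move by $o(\nu)$. By (6),

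$$w=y+s\mathbf n+o(1),\qquad s:=c(z)/(\nu g),$$

where $y\perp\mathbf n$ is fixed and $s$ is monotone. The resulting normal segment lies within $o(1)$ of $\mathbb B$, and $s\le0$ if the trajectory is safe.

Take $q_-$ for an outward stroke and $q_+$ for an inward one, so that $|\lambda-q|\ge|\lambda-q_\pm|$. Then (7) gives

$$p^\top\Delta\pi\le\frac{\nu^2}{g|\lambda-q_\pm|}\int\big[-p^\top PH(y+s\mathbf n)\big]_+|ds|+o(\nu^2)\le\frac{\nu^2\sigma_t(p)}{g|\lambda-q_\pm|}+o(\nu^2).$$

For the last step, note that the integrand is positive on a subsegment. By Lemma 1 and compactness, the moment of that subsegment is within $o(1)$ of $W$.

Summing over the strokes yields

$$p^\top\big(z^*(t_2)-z^*(t_1)\big)\le\Big(\frac{N_J}2+1\Big)\nu^2\Big(\max_J\frac{\sigma_t(p)}{g(\lambda-q_-)}+\max_J\frac{\sigma_t(p)}{g(q_+-\lambda)}+o(1)\Big)+o(1).\tag{8}$$

Let $U'\subset U$ be a finite union of compact intervals, and let $\eta>0$. Partition $U'$ into short intervals $J$. On each, choose $p\perp\mathbf n(t_1)$ with $\sigma_{t_1}(p)=1$ and $p^\top\dot z^*(t_1)=\|\dot z^*(t_1)\|_{t_1}$. These vectors are uniformly bounded. If the partition is fine enough, (8) and uniform continuity give

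$$\liminf_{\nu\to0}\nu^2N_J\ge|J|\,(\Gamma(t_1)-\eta).$$

Sum over $J$, refine the partition, let $\eta\to0$, and let $U'$ exhaust $U$. The right side tends to $\Lambda$. ■

**Proof of Corollary 5** It suffices to consider sequences on which $\nu^2/(\rho\tau_d)$ is bounded, so that $\nu\to0$. Any interval $J\subset[0,T]$ contains at most $1+|J|/(\rho\tau_d)$ switches. The lower bound on $J$ gives $\liminf\nu^2/(\rho\tau_d)\ge|J|^{-1}\int_J\Gamma$. Shrink $J$ to a maximizer of $\Gamma$. ■

### 5.3. Safe Recentering

In this subsection and the next, Assumptions 1 and 2 hold and $e=0$. The gain takes only two values. The state waits when $k=0$, and it moves in *bursts* with $k=\nu^{-4}$. We call $\int k\,dt$ the *flow time*.

The next lemma holds uniformly in the multiplier. It will handle the times at which the normal form degenerates.

**Lemma 9** *For each $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for small $\nu$. Let $t_0\le T-\nu^3$, and let $z(t_0)\in\mathcal A$ be within $2\nu$ of $z^*(t_0)$. Some burst of duration at most $\nu^3$, with at most $C_\delta(1+\omega(\lambda(t_0))/\nu)$ switches, brings $z$ within $\delta\nu$ of $z^*(t_0)$. During the burst, $z$ stays feasible, and its distance to $z^*(t_0)$ never exceeds the initial distance by more than $\delta\nu$.* □

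**Proof** Freeze $\theta,z^*,\lambda,g$ at $t_0$. For a duration $\nu^3$, this changes the vector fields by $O(\nu^3)$. Put $x:=z-z^*$, and let primes denote derivatives in flow time. We work in the ball $|x|\le3\nu$, where $\nabla^2\phi\succeq\alpha I$ for a constant $\alpha>0$. We check at the end that the burst respects both restrictions.

Convexity, $c(z^*)\le0$ and $\lambda c(z^*)=0$ give

$$x^\top\nabla c(z)\ge c(z),\qquad x^\top\nabla\phi(z)\ge\alpha|x|^2-\lambda x^\top\nabla c(z^*)\ge\alpha|x|^2-\lambda c(z).$$

Consequently,

$$\begin{aligned}
q<\infty:&\quad (\tfrac12|x|^2)'\le-\alpha|x|^2+(\lambda-q)c+O(\nu^4),&& c'=(\lambda-q)g^2+O(\nu),\\
q=\infty:&\quad (\tfrac12|x|^2)'\le-c+O(\nu^4),&& c'=-g^2+O(\nu).
\end{aligned}\tag{9}$$

*The burst.* Let $h:=\beta\nu$, where $\beta\in(0,1)$ will depend on $\delta$ but not on $\nu$. Stop as soon as $|x|\le\delta\nu$.

First run mode $0$ while $c<-h$. By (9), $\frac12|x|^2$ decreases at rate at least $\alpha\delta^2\nu^2/2$. If the burst has not stopped when this phase ends, then $c(z)\in[-h,0]$. Hence $c(z^*)=O(\nu)$, and $g\ge1/C$ by compactness.

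Next run a finite mode $\bar q$ nearest to $\lambda$. The gap $d:=|\lambda-\bar q|$ satisfies $d\le2\omega(\lambda)$. Interrupt this *working mode* with the following resets:

- Whenever $c=0$, run mode $\infty$ until $c=-h$.
- If $\bar q>\lambda$, then whenever $c=-2h$, run mode $0$ until $c=-h$.

In the second case $\lambda\ge\bar q/2\ge1/C$. By (9), each reset therefore takes flow time at most $Ch$, and $z$ stays feasible. A working phase between two resets takes flow time at least $h/(C(d+\nu))$.

*Counting the resets.* Consider

$$E:=\tfrac12|x|^2-\frac{\min\{c^2,4h^2\}}{2g^2}.$$

Where $c\ge-2h$, the leading terms in $c$ from (9) cancel in $E'$. Where $c<-2h$, the active mode has $q\le\lambda$, so $(\lambda-q)c\le0$. Thus, almost everywhere,

$$E'\le-\alpha\delta^2\nu^2+C\nu h\quad(q<\infty),\qquad E'\le C\nu h\quad(q=\infty).$$

A reset raises $E$ by at most $C\nu h^2$. Since $d$ is bounded, we can choose $\beta$ so small that $E'\le-\alpha\delta^2\nu^2/2$ in the finite modes, and that a reset followed by a complete working phase lowers $E$ by at least

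$$\frac{\alpha\delta^2\nu^2h}{4C(d+\nu)}.$$

As $|E|=O(\nu^2)$, there are at most $C_\delta(1+d/\nu)$ resets.

*The two restrictions.* The resets take total flow time $O(1)$ and raise $E$ by $O(\nu^2)$ in total. The finite modes therefore also take flow time $O(1)$, and the burst lasts $O(\nu^4)<\nu^3$. Moreover, $E$ never exceeds its value at the start of the first working phase by more than $C\nu h^2$. Hence $|x|^2\le|x(t_0)|^2+Ch^2$. For small $\beta$, this gives $|x|\le|x(t_0)|+\delta\nu<3\nu$. ■

### 5.4. An Asymptotically Optimal Hysteresis Law

We now prove the upper bounds in Theorem 4. Fix $\delta\in(0,1/4)$ and $\eta>0$, and start at $z(0)=z^*(0)$.

Divide $[0,T]$ into equal blocks with length between $\sqrt\nu$ and $2\sqrt\nu$. Each block will end at a feasible point with $|w|\le1+2\delta$. We begin each block by applying Lemma 9, which costs $O(\nu^{-3/2})$ switches in total. No burst is started in the last $\nu^3$ time units of a block.

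Call a block *regular* if $\omega(\lambda)\ge\eta$ and $|\dot z^*|\ge\eta$ at its initial time.

*Other blocks.* The function $\omega(\lambda(t))$ is uniformly continuous, and so is $\dot z^*$ on $\{\omega(\lambda)\ge\eta/2\}$. For small $\nu$, such a block therefore has $\omega(\lambda)\le2\eta$ throughout or $|\dot z^*|\le2\eta$ throughout. Wait, and apply Lemma 9 whenever the tracking error reaches $\nu$. The minimizer travels at least $\nu/2$ between applications. These blocks cost at most $C_\delta\eta\nu^{-2}+O(\nu^{-3/2})$ switches in total, where $C_\delta$ does not depend on $\eta$.

*Regular blocks.* These lie in the compact set $\{\omega(\lambda)\ge\eta/2\}\subset U$, so Lemma 8 applies uniformly. Freeze $P,H,g,\lambda,\omega,\mathbf n$ and $v:=\dot z^*$ at the start of the block. They vary by $o(1)$ on it.

Put $r:=\|v\|_t$, and choose $m\in W$ with $v=-rPHm$. Since $r$ is minimal, $m$ is a nonzero boundary point of $W$. Lemma 1 provides a segment $y_*+[s_1,s_2]\mathbf n\subset\mathbb B$ with $s_1\le0\le s_2$ and

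$$m=\ell(y_*+\bar s\mathbf n),\qquad \ell:=s_2-s_1\ge|m|\ge1/C,\qquad \bar s:=\tfrac12(s_1+s_2).$$

In the safe case we use $W^{\rm s}$, and $s_2=0$.

After recentering, use one stroke to reach $c=\nu gs_1$. Then, once every $\nu^2/(g\omega r)$ time units, perform this hysteresis cycle as a burst:

1. Run mode $q_-$ until $c=\nu gs_2$.
2. Run mode $q_+$ until $c=\nu gs_1$.

Each cycle takes flow time $O(\nu)$ and ends at a feasible point. If $s_2=0$, the state is always feasible.

Let $u_j:=P(\pi(z)-z^*)/\nu$ at the start of cycle $j$. Then $|u_0|\le\delta+o(1)$. As long as $|w|\le2$, equations (6) and (7) show that during this cycle and the following wait,

$$w=u_j+s\mathbf n+o(1),\qquad s\in[s_1,s_2].\tag{10}$$

Integrate (7) over the two strokes, and use the choice of $m$ and of the period. The increments over one period are

$$\Delta\pi=-\frac{\nu^2\ell}{g\omega}PH(u_j+\bar s\mathbf n)+o(\nu^2),\qquad
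\Delta z^*=-\frac{\nu^2\ell}{g\omega}PH(y_*+\bar s\mathbf n)+o(\nu^2).$$

With $A:=\ell PHP/(g\omega)$, subtraction gives

$$u_{j+1}-y_*=(I-\nu A)(u_j-y_*)+o(\nu).$$

On $\mathbf n^\perp$, the matrix $A$ is symmetric, with eigenvalues bounded above and away from zero. The errors therefore sum geometrically:

$$u_j=\big(I-(I-\nu A)^j\big)y_*+(I-\nu A)^ju_0+o(1).$$

Both matrices have norm at most one, so $|u_j|\le|y_*|+\delta+o(1)$. Since the segment lies in $\mathbb B$, (10) gives $|w|\le1+\delta+o(1)$. The same bound holds on the preliminary stroke, where $|Pw|\le\delta+o(1)$ and $|s|\le1$. In particular, $|w|$ never reaches $2$, and the estimates hold on the whole block.

*Total count.* A regular block $J$ starting at time $t$ uses $|J|\Gamma(t)\nu^{-2}+O(1)$ switches after recentering. Since $\Gamma$ is continuous and nonnegative, these counts sum to at most $(\Lambda+o(1))\nu^{-2}$. The tracking error, including recentering, is at most $(1+4\delta)\nu$. Hence

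$$\limsup_{\nu\to0}\nu^2N(\nu)\le(1+4\delta)^2(\Lambda+C_\delta\eta).$$

Let $\eta\to0$ and then $\delta\to0$. The safe construction gives the corresponding bound for $N^{\rm s}$. This completes the proof of Theorem 4. ■

### 5.5. The Zeroth-Order Dynamics

To prove Corollary 6, expand the input of the filter in (5):

$$\tfrac2a\mu f_q(\hat z+a\mu,\theta)=\nabla f_q+\tfrac2a\mu f_q+(2\mu\mu^\top-I)\nabla f_q+O(a).$$

The terms $f_q$ and $\nabla f_q$ on the right are evaluated at $(\hat z,\theta)$. They are bounded and Lipschitz in $\tau$, because $|\xi_q|\le M$ and $\rho\le1$.

Convolve this expansion with the kernel $\varepsilon_1^{-1}\exp(-\tau/\varepsilon_1)$. The signals $\mu$ and $2\mu\mu^\top-I$ have primitives of size $O(\varepsilon_2)$. Integration by parts therefore bounds the two oscillating terms by $C\varepsilon_2/(a\varepsilon_1)$.

Over a lag $\tau'$, the tracking hypothesis shows that $\nabla f_q$ changes by at most $C\min\{\tau',\nu+\rho\tau'\}$. Filtering it thus causes an error of at most $C\min\{\varepsilon_1,\nu+\rho\varepsilon_1\}$. Finally, for slow times $t\ge t_0>0$, the initial transient is at most $C\exp(-t_0/(\rho\varepsilon_1))\le C\rho\varepsilon_1/t_0$.

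It follows that $\hat z$ solves (3) on $[t_0,T]$ with $k=1/\rho$ and $b=O(b_0)$. Theorem 3, with a small fixed $t_0$, gives (a). Theorem 4, followed by $t_0\to0$, gives (b). ■

## 6. Illustrative Examples

Throughout this section, $n=2$, $\mathcal Q=\{0,\infty\}$ and $e=0$. The first two examples cover the test problems of Galarza-Jimenez et al. (2022).

**Example 1.** Let $\phi=\frac{c_0}2|z-\theta|^2$, and let $c$ be affine. Then $H=c_0I$ and $g\lambda=c_0|\theta|_{\mathcal A}$. The sets $PW$ and $PW^{\rm s}$ are tangent balls of radii $1$ and $1/2$, so

$$\Lambda=2\int_0^T|\theta|_{\mathcal A}\,|\dot z^*|\,dt,\qquad \Lambda^{\rm s}=2\Lambda.$$

The integral is the area swept by the segment from $z^*$ to $\theta$, counted with multiplicity. Asymptotically, each patch of area $\nu^2$ costs two switches, or four if the trajectory must be safe.

**Example 2.** Keep this cost, and let $c=|z|^2-r^2$. Write $\theta$ in polar coordinates $(R,\psi)$. For $R>r$, we have $g\lambda=c_0(R-r)$ and $H=c_0(R/r)I$. Hence

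$$\Lambda=2r^2\int_0^T[1-r/R]_+\,|\dot\psi|\,dt,\qquad\Lambda^{\rm s}=2\Lambda.$$

After a translation, the first test problem of Galarza-Jimenez et al. (2022) has $r=5$ and $\theta=5(\cos t,\sin2t)$. One period contains four congruent arcs outside the disc, and numerical quadrature gives

$$\Lambda=200\int_0^{\pi/3}\Big(1-\frac{2\cos\psi}{\sqrt{4-\tan^2\psi}}\Big)d\psi\approx19.65.$$

**Example 3.** Safety need not cost a factor of two. Let $c=z_2$ and $\phi=-z_2+\frac12x^\top Hx$, where $x=z-(\theta,0)$, $H\succ0$, $H_{11}=1$ and $H_{12}=\chi$. Then $z^*=(\theta,0)$ and $g=\lambda=1$. Suppose $\theta$ increases monotonically by one unit. By (1) and (4),

$$\Lambda^{\rm s}=2\big(\sqrt{4+\chi^2}-\chi\big),\qquad
\Lambda=\begin{cases}2,&|\chi|\le1,\\ 4|\chi|/(1+\chi^2),&|\chi|\ge1.\end{cases}$$

The ratio $\Lambda^{\rm s}/\Lambda$ tends to $1$ as $\chi\to+\infty$, and grows like $\chi^2$ as $\chi\to-\infty$. Reversing the motion replaces $\chi$ by $-\chi$. Safety can therefore be almost free in one direction along the boundary and arbitrarily expensive in the other.

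**Example 4.** Assumption 2 cannot be dropped from the upper bound. Let $c=z_2$ and $\phi=-z_2+G(z_1-\theta)+G(z_2)$, where $G$ is even, $C^2$ and strictly convex. Again let $\theta$ increase by one unit. For small $\nu$, an outward stroke of a $\nu$-tracking trajectory takes flow time at most $4\nu$, so it moves $z_1$ by at most $4\nu G'(\nu)$. Inward strokes do not move $z_1$. Thus

$$N(\nu)+1\ge\frac{1-2\nu}{4\nu G'(\nu)}.$$

Since $G'$ can vanish arbitrarily fast at $0$, Assumption 1 alone allows the number of switches to grow arbitrarily fast.

## 7. Conclusions

When a constrained minimizer moves with a positive multiplier and gradient errors are $O(\nu)$, no regularization of the sliding-seeking switch tracks it within $\nu$ using $o(\nu^{-2})$ switches. With a positive definite Hessian and exact gradients, the optimal constant is an explicit length of the optimal trajectory, with or without hard safety, and scheduled hysteresis attains it. We have not treated several constraints or moving constraints, and we leave open whether a model-free law attains the same constants.
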